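Claude

*Autonomous unpublished manuscript*

Article

# The Worst-Case Variance Cost of Nonnegative Weights in Combining Quantile Information under Heteroscedasticity

**Abstract:** The derivative of the regression function in a location-scale model can be estimated by minimizing a sum of $q$ quantile losses with nonnegative weights, or by averaging $q$ quantile estimators with weights of either sign. In both methods, a linear constraint on the weights removes the derivative of the scale function. Without this constraint, nonnegativity is known to cost nothing for log-concave errors. We show that this fails under the constraint, and we determine the worst case. For equally spaced levels and weights optimized for the true error density, the largest ratio of the two asymptotic variances over log-concave densities is $\frac18\log q-\frac14\log\log q+O(1)$. Log-concavity is a borderline. Over $s$-concave densities with finite variance, the largest ratio for large $q$ is $1/(4s)+O(1)$ if $s>0$, and is of order $q^{|s|/(2+|s|)}$ if $-1/2<s<0$. We also construct a single log-concave density, with infinite Fisher information, for which the variance factor of the optimal average tends to zero as $q$ grows, while no convex loss obeying the constraint improves on least squares by more than a prescribed fraction.

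**Keywords:** derivative estimation; composite quantile regression; weighted quantile average estimator; heteroscedasticity; log-concavity; asymptotic relative efficiency

## 1. Introduction

Let $(T_i,Y_i)$, $i=1,\dots,n$, be independent observations from the location-scale model

$$Y=m(T)+\sigma(T)\varepsilon, \tag{1}$$

where $\varepsilon$ is independent of $T$, with mean zero and variance one. The target is $m'(t_0)$. If $c$ is a quantile of $\varepsilon$, the corresponding conditional quantile curve has derivative $m'(t_0)+c\,\sigma'(t_0)$. A method that pools several quantiles must therefore cancel the terms containing $\sigma'(t_0)$.

Regression quantiles were introduced by Koenker and Bassett [1]. Koenker [2] compared the two ways of pooling them, through the losses and through the estimators. Zou and Yuan [3] studied composite quantile regression (CQR) with equal weights, and Kai et al. [4] developed its local polynomial version. Bradic et al. [5] optimized nonnegative weights and showed numerically that the sign restriction can be costly for multimodal errors. Sun et al. [6] used constrained weights to handle asymmetric errors. Zhao and Xiao [7] and Bloznelis et al. [8] studied optimal quantile averages and their relation to CQR. For the derivative in (1), Zhou et al. [9] proposed a weighted CQR (WCQR) estimator and a weighted quantile average estimator (WQAE), each with a constraint that cancels $\sigma'(t_0)$. They found the optimal WQAE weights and left the WCQR weights as a minimization problem. They also noted that only the WCQR weights must be nonnegative.

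The closest result on the cost of such a restriction is due to Feng et al. [10]. In homoscedastic linear regression, they obtained the best convex loss from the least concave majorant of the density quantile function. For absolutely continuous densities with finite Fisher information, this loss is fully efficient exactly when the density is log-concave. Tu et al. [11] recently studied nonconvex rank criteria, which correspond to CQR with negative weights.

These results suggest that negative weights are needed only for errors that are not log-concave. We ask whether this remains true once $\sigma'(t_0)$ has to be cancelled and, if not, how large the loss can be. With $q$ equally spaced levels and optimal weights for a known error density, we show that the worst variance ratio over log-concave errors grows like $\frac18\log q$, and we find the second-order term. The worst ratio stays bounded over $s$-concave densities for each $s>0$, and it grows as a power of $q$ for $-1/2<s<0$. Without the constraint it is bounded on all these classes.

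Section 2 describes the estimators and solves the weight problem of [9]. Section 3 states the main results, and Section 4 gives examples. Proofs are in Section 5, and Section 6 concludes.

## 2. Methodology

Let $f$, $F$ and $Q$ be the density, distribution function and quantile function of $\varepsilon$. For $q\ge2$, put

$$N=q+1,\quad \tau_k=k/N,\quad c_k=Q(\tau_k),\quad p(u)=f(Q(u)),\quad p_k=p(\tau_k).$$

We use the following conditions.

- (C1) The support of $f$ is an interval, and $f$ is positive and continuous in its interior. The mean is zero and the variance is one.
- (C2) $c_1<0<c_q$.
- (C3) $f$ is $s$-concave [12]: the function $f^s/s$, or $\log f$ if $s=0$, is concave in the interior of the support.

Let $\mathcal F_s$ be the class of densities satisfying (C1) and (C3). These classes shrink as $s$ increases, and $\mathcal F_0$ is the log-concave class. The standardized Student density with $\nu>2$ degrees of freedom belongs to $\mathcal F_{-1/(\nu+1)}$.

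Let $\Gamma$ be the $q\times q$ matrix with entries $\min(\tau_k,\tau_{k'})-\tau_k\tau_{k'}$. Every $w\in\mathbb R^q$ is extended by $w_0=w_N=0$. Then

$$(\Gamma^{-1}w)_k=N(2w_k-w_{k-1}-w_{k+1}),\qquad \mathcal E(w):=w^T\Gamma^{-1}w=N\sum_{k=1}^N(w_k-w_{k-1})^2 .$$

Write $\overline w$ for the least concave majorant of $(w_0,\dots,w_N)$. For $\lambda\in\mathbb R$, define $w^\lambda$ by

$$w^\lambda_k=p_k(1+\lambda c_k),\qquad k=1,\dots,q .$$

### 2.1. Weighted Composite Quantile Regression Estimation

Let $\rho_\tau$ be the check loss, $K$ a symmetric kernel and $h$ a bandwidth. The WCQR estimator of $m'(t_0)$ is the component $b_1$ of the minimizer, over $a_1,\dots,a_q,b_1,b_2$, of

$$\sum_{k=1}^q\omega_k\sum_{i=1}^n\rho_{\tau_k}\Big\{Y_i-a_k-b_1(T_i-t_0)-\frac{b_2}2(T_i-t_0)^2\Big\}K\Big(\frac{T_i-t_0}h\Big).$$

The weights satisfy

$$\omega_k\ge0,\qquad \sum_k\omega_k=1,\qquad \sum_k\omega_kc_kp_k=0. \tag{2}$$

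With $f_T$ denoting the design density, the asymptotic variance in [9, Theorem 1] is

$$\frac{\sigma^2(t_0)\int u^2K^2(u)\,du}{nh^3f_T(t_0)\{\int u^2K(u)\,du\}^2}\,R_\omega(q),\qquad R_\omega(q)=\frac{\omega^T\Gamma\omega}{(\sum_k\omega_kp_k)^2}. \tag{3}$$

Let $R^*(q)$ be the minimum of $R_\omega(q)$ under (2), with $R^*(q)=\infty$ if (2) is infeasible.

**Theorem 1.** *Under (C1) and (C2),*

$$1/R^*(q)=\min_{\lambda\in\mathbb R}\mathcal E(\overline{w^\lambda}). \tag{4}$$

*If $\lambda^*$ attains this minimum, the optimal weight vector is proportional to $\Gamma^{-1}\overline{w^{\lambda^*}}$.*

This is a discrete form of the majorant construction in [10], with a Lagrange multiplier for the last constraint in (2).

More generally, let $\psi$ be a nondecreasing function, regarded as the derivative of a convex loss. Call $\psi$ *admissible* if $E\psi^2(\varepsilon)<\infty$, $0<\int f\,d\psi<\infty$ and $\int xf(x)\,d\psi(x)=0$. Its variance factor is

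$$R_\psi=\operatorname{var}\{\psi(\varepsilon)\}\Big/\Big(\int f\,d\psi\Big)^2 .$$

WCQR corresponds to $\psi(x)=\sum_k\omega_k1\{x\ge c_k\}$. Least squares corresponds to $\psi(x)=x$ and has $R_\psi=1$.

### 2.2. Weighted Quantile Average Estimation

Let $\hat m'(\tau_k,t_0)$ be the slope of the local quadratic fit at the single level $\tau_k$. The WQAE is $\sum_k\pi_k\hat m'(\tau_k,t_0)$, where the real weights satisfy

$$\sum_k\pi_k=1,\qquad\sum_k\pi_kc_k=0. \tag{5}$$

Its asymptotic variance [9, Theorem 2] is (3) with $R_\omega(q)$ replaced by

$$J_\pi(q)=\pi^TH\pi,\qquad H_{kk'}=\Gamma_{kk'}/(p_kp_{k'}).$$

Let $J^*(q)$ be the minimum under (5). The substitution $\pi_k=\omega_kp_k/\sum_j\omega_jp_j$ gives $J_\pi=R_\omega$. Hence the two problems differ only in the sign restriction. The solution in [9, Theorem 3] can be written as

$$1/J^*(q)=\min_{\lambda\in\mathbb R}\mathcal E(w^\lambda). \tag{6}$$

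## 3. Comparison of Asymptotic Efficiency

We compare the estimators through their variance factors only. Define

$$\Lambda(f,q)=\frac{R^*(q)}{J^*(q)}\ge1,\qquad \Lambda_s(q)=\sup_{f\in\mathcal F_s}\Lambda(f,q),\qquad B_q=\tfrac12\log q-\log\log q .$$

**Theorem 2.** *There are absolute constants $C$ and $q_0$ for which (a) and (b) hold.*

*(a) For all $q\ge q_0$,*

$$\Big|\Lambda_0(q)-\Big(\frac18\log q-\frac14\log\log q\Big)\Big|\le C .$$

*(b) For every $s>0$,*

$$\frac1{4s}-C\le\liminf_{q\to\infty}\Lambda_s(q)\le\sup_{q\ge q_0}\Lambda_s(q)\le\frac1{4s}+C .$$

*(c) For $-1/2<s<0$, there is a constant $C_s$ such that, for all sufficiently large $q$,*

$$C_s^{-1}q^{|s|/(2+|s|)}\le\Lambda_s(q)\le C_s\,q^{|s|/(2+|s|)} .$$

**Remark 1.** The growth in (a) and (c) is caused by the constraint that cancels $\sigma'(t_0)$. If this constraint is dropped from (2) and (5), or if $f$ is symmetric, the ratio is $\mathcal E(w^0)/\mathcal E(\overline{w^0})$. This equals one for log-concave $f$, which is the known result. It is at most $32$ on $\mathcal F_s$ for every $s>-1/2$ and every $q$.

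**Remark 2.** The supremum in (a) is unchanged if $f$ is required to be smooth with finite Fisher information. Indeed, convolution with a narrow normal density preserves log-concavity. Under (C2), Equations (4) and (6) show that $\Lambda(f,q)$ is continuous in the numbers $c_k$ and $p_k$.

In Theorem 2, the worst density may depend on $q$. The next theorem treats a fixed density.

**Theorem 3.** *(a) For each fixed $f\in\mathcal F_0$, we have $\Lambda(f,q)=o(\log q)$.*

*(b) Let $\eta\in(0,1)$, and let $\epsilon_q$ be positive numbers tending to zero. There is an $f\in\mathcal F_0$, positive on $\mathbb R$, such that*

$$R_\psi\ge1-\eta\ \text{ for every admissible }\psi,\qquad J^*(q)\to0,\qquad \limsup_{q\to\infty}\frac{\Lambda(f,q)}{\epsilon_q\log q}=\infty .$$

The density in (b) has infinite Fisher information, since $1/J^*(q)\le\mathcal E(w^0)\le\int (f')^2/f$.

## 4. Examples

We specify each example through a variable $X$ with mean $\mu$, and take $\varepsilon$ to be its standardization. Variance factors computed for $X-\mu$ must be divided by $\operatorname{var}(X)$. Their ratio does not change.

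### 4.1. Asymmetric Laplace Errors

**Example 1.** Let $X$ have density $\frac34e^{3x}$ for $x<0$ and $\frac34e^{-x}$ for $x\ge0$. For the standardized error,

$$R^*(q)\ge5/6\ \text{ for all }q,\qquad J^*(q)\to7/10 .$$

For this common log-concave law, the sign restriction therefore raises the variance by a factor of at least $25/21$ in the limit.

### 4.2. Least Favorable Errors

**Example 2.** For small $\gamma>0$, let $X$ have density proportional to $\phi$, where $\phi=0$ on $(-\infty,-1)$ and

$$\phi(x)=(1+sx/\gamma)^{1/s}\quad(-1\le x\le0),\qquad
\phi(x)=\begin{cases}e^{-x},&s\le0,\\ (1-sx)_+^{1/s},&s>0\end{cases}\quad(x>0). \tag{7}$$

For $s=0$, the first expression means $e^{x/\gamma}$. For $s>0$, we require $\gamma>s$. The density is $s$-concave. The lower bounds in Theorem 2 come from the following choices.

| Case | $s=0$ | small $s>0$ | $-1/2<s<0$ |
|---|---|---|---|
| $\gamma$ | $1/B_q$ | $s(1+s)$ | $q^{-\vert s\vert/(2+\vert s\vert)}$ |

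Two quantiles of $X$ can be estimated accurately, one at the edge $-1$ and one at the mode $0$. The mean is close to $1$, so both lie on the same side of it. The WQAE extrapolates from them with weights close to $-1$ and $2$. Nonnegative weights cannot extrapolate, and they gain almost nothing over least squares.

## 5. Proofs

We first prove three lemmas. Put $\alpha=1/\{1+\min(s,0)\}\in[1,2)$. The letter $C$ denotes constants depending only on $\alpha$, so they are absolute when $s\ge0$. We write $x_+$ and $x_-$ for positive and negative parts.

In Lemmas 1 and 2, $f$ is a member of $\mathcal F_s$, $s>-1/2$, rescaled so that $\sup f=1$. Its mean is zero and its variance is denoted by $V$. Lemma 1 collects standard consequences of $s$-concavity; see [13, Appendix B] for the log-concave case.

**Lemma 1.** *(i) The function $p$ is unimodal, $u^{-\alpha}p(u)$ is nonincreasing, and $(1-u)^{-\alpha}p(u)$ is nondecreasing. Moreover, $\min(u,1-u)^\alpha\le p(u)\le1$.*

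*(ii) There is $u_1\in(0,1/4]$, depending only on $\alpha$, such that $Q(u_1)\le-1/4$ and $Q(1-u_1)\ge1/4$.*

*(iii) If $s\ge0$, then $V\le1$ and $V\le(1+Cu)|Q(u)|$ for $0<u\le u_1$.*

**Proof of Lemma 1.** We have $Q'=1/p$. The derivative of $p^{1+s}$ at $u$ is $(1+s)(f^{s-1}f')(Q(u))$, which is nonincreasing by (C3). For $s>0$, the density is also log-concave. Thus $p^{1/\alpha}$ is positive and concave on $(0,1)$ in all cases, and (i) follows.

Since the mean is zero, for $u\le1/2$ we have

$$Q(u)=\int_0^u\frac{v\,dv}{p(v)}-\int_u^1\frac{(1-v)\,dv}{p(v)}\le\frac{u^{2-\alpha}}{2-\alpha}-\frac{(1-u)^2}2 .$$

This bound and its reflection give (ii).

For (iii), let the concave function $p$, extended continuously to $[0,1]$, have its maximum at $b$. Then $p(u)\ge\min\{u/b,(1-u)/(1-b)\}$. The right side is the density quantile function of an asymmetric Laplace law with variance $b^2+(1-b)^2$. The formula

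$$V=\iint\frac{\min(u,v)-uv}{p(u)p(v)}\,du\,dv$$

therefore gives $V\le1$.

Put $d=-Q(u)\ge1/4$. The remaining claim is immediate if $d\ge1$, so suppose that $d<1$. For $v\le u$, part (i) gives $Q(u)-Q(v)\le\log(u/v)$. Hence $E(\varepsilon+d)_-\le u$ and $E(\varepsilon+d)_-^2\le2u$. Let

$$M(v)=E\{\varepsilon-Q(v)\}_+=\int_v^1\frac{1-z}{p(z)}\,dz .$$

The integrand is nonincreasing, and hence so is $M(v)/(1-v)$. It follows that

$$E(\varepsilon+d)_+^2=2\int_u^1\frac{M(v)}{1-v}\{-M'(v)\}\,dv\le\frac{2M(u)^2}{1-u}\le\frac{2(d+u)^2}{1-u}.$$

Since $V+d^2=E(\varepsilon+d)^2$, we obtain $V\le d^2+Cu\le d(1+4Cu)$. □

For $N\ge1/u_1$, Lemma 1(ii) gives (C2). Write $I_R=1/R^*(q)$ and $I_J=1/J^*(q)$. After reflecting $f$ if necessary, we may assume that a minimizer $\lambda^*$ in (4) is nonnegative. The next lemma uses Theorem 1, whose proof below does not depend on the lemmas.

**Lemma 2.** *Let $k_1=\lfloor Nu_1\rfloor$, and let $k_*$ be an integer with $\sqrt N\le k_*\le k_1$. Put*

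$$u_*=k_*/N,\quad a=-Q(u_*),\quad y(u)=Q(u)+a,\quad g=p'y,\quad G=g_+y/a^2 .$$

*Then $I_R\ge1/C$ and*

$$I_J\le C(I_R+Nu_*^2)+\int_{u_*}^{u_1}G(u)\,p'(u)_+\,du . \tag{8}$$

*If $s\ge0$, then also*

$$1/V\le(1+CN^{-1/2})I_R . \tag{9}$$

**Proof of Lemma 2.** Write $w=w^{\lambda^*}$, so that $I_R=\mathcal E(\overline w)$. We proceed in four steps.

*Step 1: lower bounds for $I_R$.* At $k=N-k_1$, Lemma 1 gives $p_k\ge(u_1/2)^\alpha$ and $c_k\ge1/4$. The Cauchy–Schwarz inequality gives $w_k\le\overline w_k\le\sqrt{I_R}$. Hence

$$1+\lambda^*\le C\sqrt{I_R}. \tag{10}$$

Now let $s\ge0$, and put $\omega_k=1/(Np_k)$ and $\xi_k=N\int_{\tau_{k-1}}^{\tau_k}Q$. The function $1/p$ is convex, so Jensen's inequality gives

$$\omega_k\le\int_0^1(1-|Nu-k|)_+\frac{du}{p(u)}=\xi_{k+1}-\xi_k .$$

The entries of $\Gamma$ are positive. Thus $\omega^T\Gamma\omega$ is at most the quadratic form evaluated at these differences. That value is the variance of the uniform distribution on $\xi_1,\dots,\xi_N$, which is at most $V$. Also,

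$$N^{-1}\sum_kc_k\ge\int_0^{1-1/N}Q=-\int_{1-1/N}^1Q\ge-\sqrt{V/N}.$$

Consequently,

$$\sqrt{VI_R}\ge\omega^T\overline w\ge\omega^Tw\ge1-N^{-1}-\lambda^*\sqrt{V/N}.$$

Together with (10), this proves (9).

*Step 2: a bound on increments.* Let $\lambda\ge0$ and $v=w^\lambda$. We claim that, for $1\le k\le N$,

$$|v_k-v_{k-1}|\le\frac\lambda N+\alpha\max\Big\{\frac{|v_k|}k,\frac{|v_{k-1}|}{N-k+1}\Big\}. \tag{11}$$

This is clear for $k=1$ and $k=N$. For other $k$, suppose first that $p_k\ge p_{k-1}$, and write

$$v_k-v_{k-1}=(p_k-p_{k-1})(1+\lambda c_k)+\lambda p_{k-1}(c_k-c_{k-1}).$$

By Lemma 1(i), $p_{k-1}\ge p_k(1-1/k)^\alpha\ge p_k(1-\alpha/k)$. By unimodality, $p\ge p_{k-1}$ on $[\tau_{k-1},\tau_k]$, so $p_{k-1}(c_k-c_{k-1})\le1/N$. This proves (11). The case $p_k<p_{k-1}$ is symmetric.

For a set $S$ of indices, define

$$\mathcal H(v;S)=N\sum_{k\in S,\ 1\le k\le q}v_k^2\{k^{-2}+(N-k)^{-2}\},$$

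and omit $S$ when it contains all indices. By (11),

$$N\sum_{i<k\le j}(v_k-v_{k-1})^2\le2\lambda^2+2\alpha^2\mathcal H(v;\{i,\dots,j\}). \tag{12}$$

Hardy's inequality [14, Theorem 326] states that $\sum_k(k^{-1}\sum_{j\le k}z_j)^2\le4\sum_jz_j^2$. Applying it from each end gives

$$\mathcal H(w_+)\le\mathcal H(\overline w)\le8\mathcal E(\overline w)=8I_R . \tag{13}$$

Suppose further that $\lambda\le1/a$. Since $a\ge1/4$, we have $\lambda\le4$. For $k\ge k_*$, we have $v_k\ge0$. For $k<k_*$, Lemma 1(i) gives $p\ge p_k/4$ on $[\tau_k,u_*]$, and so

$$v_k\ge\lambda p_k(c_k+a)=-\lambda p_k\int_{\tau_k}^{u_*}\frac{du}{p(u)}\ge-16u_* .$$

Thus

$$\mathcal H(v_-)\le CNu_*^2\qquad\text{whenever }0\le\lambda\le1/a. \tag{14}$$

*Step 3: the case $\lambda^*\le1/a$.* By (6), (12), (13) and (14),

$$I_J\le\mathcal E(w)\le C(I_R+Nu_*^2).$$

*Step 4: the case $\lambda^*>1/a$.* Now take $v=w^{1/a}$ in (6). We split $\mathcal E(v)$ into three ranges of increments.

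For $k\le k_*$, we have $v_k\le0$. By (12) and (14), this range contributes at most $CNu_*^2$.

For $k\ge k_1$, we have $0\le v_k\le w_k$ if $c_k\ge0$. If $c_k<0$, then $0\le v_k\le1$ and $u_1/2\le\tau_k\le1-u_1$. By (12) and (13), the increments with $k>k_1$ therefore contribute at most $C(1+I_R)$.

Finally, $v_k$ is the value at $\tau_k$ of the function $py/a$, whose derivative is $(1+g)/a$. By the Cauchy–Schwarz inequality, the range $k_*<k\le k_1$ contributes at most $a^{-2}\int_{u_*}^{u_1}(1+g)^2du$. On this interval, $0\le y\le a$ and $p'\ge-\alpha/(1-u)$, so $g\ge-3a$. Unimodality gives $\int p'_+\le1$, and hence $\int_{u_*}^{u_1} g_+\le a$. Therefore,

$$a^{-2}\int_{u_*}^{u_1}(1+g)^2du\le C+a^{-2}\int_{u_*}^{u_1}g_+^2\,du=C+\int_{u_*}^{u_1}Gp'_+\,du .$$

Adding the three ranges proves (8). □

**Lemma 3.** *Let $X$ have density $f_X$ and mean $\mu$, and let $x_0<\mu$. Suppose that $E\zeta(X)=0$, $E\zeta^2(X)<\infty$ and*

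$$(x-x_0)f_X(x)\le E[\zeta(X)1\{X>x\}]\qquad\text{for all }x .$$

*Then every $\psi$ that is admissible for the error $X-\mu$ satisfies $R_\psi\ge(\mu-x_0)^2/E\zeta^2(X)$.*

**Proof of Lemma 3.** Regard $\psi$ as a function of $X$, so that $\int(x-\mu)f_X\,d\psi=0$. Since $d\psi\ge0$, Fubini's theorem gives

$$(\mu-x_0)\int f_X\,d\psi=\int(x-x_0)f_X\,d\psi\le\operatorname{cov}\{\zeta(X),\psi(X)\}.$$

The Cauchy–Schwarz inequality completes the proof. □

**Proof of Theorem 1.** For any $w$, the vector $\omega(w)=\Gamma^{-1}\overline w$ is nonnegative, and its $k$-th entry vanishes unless $\overline w_k=w_k$. For $\omega\ge0$,

$$2\omega^Tw-\omega^T\Gamma\omega\le2\omega^T\overline w-\omega^T\Gamma\omega\le\mathcal E(\overline w),$$

with equality throughout exactly when $\omega=\omega(w)$. Thus

$$\Psi(\lambda):=\mathcal E(\overline{w^\lambda})=\max_{\omega\ge0}\{2\omega^Tw^\lambda-\omega^T\Gamma\omega\}.$$

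The maximizer is continuous in $\lambda$, so $\Psi$ is differentiable, with $\Psi'(\lambda)=2\sum_k\omega_k(w^\lambda)c_kp_k$. By (C2), $\Psi$ is positive and tends to infinity as $|\lambda|\to\infty$. At a minimizer $\lambda^*$, the nonzero vector $\omega(w^{\lambda^*})$ therefore satisfies the last constraint in (2).

For any $\omega$ satisfying (2), we have $\omega^Tw^{\lambda^*}=\sum_k\omega_kp_k$. Maximizing over positive multiples of $\omega$ gives $1/R_\omega(q)\le\Psi(\lambda^*)$. Equality holds exactly when $\omega$ is proportional to $\omega(w^{\lambda^*})$.

The same argument without the sign restriction, with maximizer $\Gamma^{-1}w^\lambda$, gives (6). □

**Proof of Theorem 2.** *Step 1: bounds on $G$.* We use the normalization and notation of Lemma 2. For $u_*\le u\le u_1$, we have $p'\le\alpha/u$ and $a=y+|Q(u)|$. Hence

$$G(u)\le\frac\alpha u,\qquad G(u)\le\frac{g(u)_+}{4|Q(u)|}\le g(u)_+ . \tag{15}$$

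Lemma 1(i) gives $p'(u)\le\alpha p(u)/u$, and $p(v)\ge p(u)(v/u)^\alpha$ for $v\le u$. Therefore,

$$g(u)=p'(u)\int_{u_*}^u\frac{dv}{p(v)}\le\alpha\int_{u_*/u}^1z^{-\alpha}\,dz . \tag{16}$$

If $s>0$ and $x=Q(u)$, concavity of $f^s$ gives $(f^s)'(x)(x+a)\le f^s(x)$. Since $p'(u)=(f'/f)(x)$, this means that

$$g(u)\le1/s . \tag{17}$$

*Step 2: upper bounds in (a) and (b).* Take $k_*=\lceil\sqrt N\rceil$, so that $Nu_*^2\le4$. Put $D=\min(B_q,1/s)$, where $1/0=\infty$.

If $u>8/D$, then (15) and $V\le1$ give $G(u)\le D/(8V)$.

If $u\le8/D$, then $g(u)\le D+C$. When $D=1/s$, this follows from (17). When $D=B_q$, it follows from (16), because $\log(8\sqrt N/B_q)\le B_q+C$. Using (15), Lemma 1(iii) and $Du\le8$, we obtain

$$G(u)\le\frac{(D+C)(1+Cu)}{4V}\le\frac{D+C'}{4V}.$$

Recall that $\int p'_+\le1$ and $I_R\ge1/C$, and note that $DN^{-1/2}$ is bounded. Equations (8) and (9) now give

$$I_J\le(D/4+C)I_R .$$

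This proves both upper bounds.

*Step 3: upper bound in (c).* Put $r=|s|$, so that $\alpha-1=r/(1-r)$. Take $D=N^{r/(2+r)}$ and $k_*=\lceil N^{(1+r)/(2+r)}\rceil$. Then $Nu_*^2\le4D$ and $Du_*\ge N^{-(1-r)/(2+r)}$.

For $u>1/D$, Equation (15) gives $G(u)\le\alpha D$. For $u\le1/D$, Equations (15) and (16) give

$$G(u)\le C(Du_*)^{-r/(1-r)}\le CD .$$

By (8), $I_J\le CDI_R$.

*Step 4: lower bounds.* Use Example 2, and compute the variance factors for $X-\mu$. Put $Z=\int\phi$ and $\theta=1/\{N\phi(-1)^2\}$. Suppose that $\gamma$ and $\theta$ are small. Direct integration gives

$$\int_{-1}^0\phi\le\frac\gamma{1+s},\qquad Z=1+O(\gamma),\qquad\mu=1+O(\gamma).$$

Apply Lemma 3 with $x_0=0$ and $\zeta(x)=\{-x\phi'(x)/\phi(x)-1\}1\{x>0\}$. Here $E[\zeta(X)1\{X>x\}]=x_+f_X(x)$. Moreover, $ZE\zeta^2(X)$ equals $1$ if $s\le0$ and $1/(1-s)$ if $0<s<1$. Thus

$$R^*(q)\ge1-C\gamma . \tag{18}$$

Let $x_k$ be the $\tau_k$-quantile of $X$, and put $j=\lceil NP(X\le0)\rceil$. The function $\phi$ increases on $[-1,0]$ from $\phi(-1)$ to $1$. Hence

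$$x_1=-1+O(\theta),\qquad x_j=O(\theta),\qquad H_{11}\le Z^2\theta,\qquad H_{jj}\le\frac\gamma{1+s}+C(\gamma^2+\theta).$$

Use only these two quantiles, with

$$\pi_j=\frac{\mu-x_1}{x_j-x_1}=2+O(\gamma+\theta),\qquad\pi_1=1-\pi_j<0 .$$

These weights satisfy (5), and the cross term in $\pi^TH\pi$ is negative. Therefore,

$$J^*(q)\le\frac{4\gamma}{1+s}+C(\gamma^2+\theta). \tag{19}$$

We now insert the three choices of $\gamma$ in (18) and (19).

- For $s=0$ and $\gamma=1/B_q$, we have $\phi(-1)=q^{-1/2}\log q$, so $\theta\le\gamma^2$. Thus $\Lambda_0(q)\ge B_q/4-C$.
- For small $s>0$ and $\gamma=s(1+s)$, the value $\phi(-1)$ is positive and does not depend on $q$, so $\theta\to0$. Thus $\liminf_q\Lambda_s(q)\ge1/(4s)-C$. The remaining $s>0$ are covered by enlarging $C$.
- For $s=-r$ and $\gamma=q^{-r/(2+r)}$, we have $\phi(-1)\ge\gamma^{1/r}$ for large $q$, so $\theta\le\gamma$. Thus $\Lambda_s(q)\ge1/(C\gamma)$. □

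**Proof of Remark 1.** Dropping the constraint amounts to fixing $\lambda=0$ in (4) and (6). For symmetric $f$, both objective functions are even and convex, so $\lambda=0$ is again optimal. If $f$ is log-concave, then $w^0$ is concave. In general, (11) with $\lambda=0$ and Hardy's inequality give

$$\mathcal E(w^0)\le\alpha^2\mathcal H(w^0)\le8\alpha^2\mathcal E(\overline{w^0})\le32\,\mathcal E(\overline{w^0}).\qquad\square$$

**Proof of Theorem 3.** (a) Take $k_*=\lceil\sqrt N\rceil$ in Lemma 2. By (15) and (16), $G(u)\le\min(\frac12\log N,1/u)$. For every $\delta\in(0,u_1)$, Equation (8) then gives

$$\Lambda(f,q)\le C+\frac C\delta+C\log N\Big(\int_0^\delta|p'|+\int_{1-\delta}^1|p'|\Big).$$

The second integral allows for a reflection of $f$. Since $\int_0^1|p'|\le2$, the claim follows by letting $q\to\infty$ and then $\delta\to0$.

(b) Let $X$ have density $\phi/Z$, where $\phi$ is continuous, $\phi(x)=e^{-x}$ for $x\ge0$, and $(\log\phi)'=A_j$ on $(-j,-j+1)$ for $j\ge1$. Put

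$$S_j=A_1+\dots+A_j,\qquad \delta_j=e^{S_j}/A_{j+1},\qquad N_j=\lceil e^{3S_{j+1}}\rceil ,$$

and $\delta_0=1$. Starting from a large $A_1$, choose each $A_{j+1}\ge S_j$ so large that

$$\delta_j\le\min(\delta_{j-1},j^{-3}),\qquad j^3e^{S_j}\epsilon_{N_j-1}\le1 .$$

The slopes $A_j$ are nondecreasing, so the density is log-concave. Since $\phi(x)\le e^{A_1x}$ for $x<0$, we have $Z\le2$. Moreover, $\mu$ and $\operatorname{var}(X)$ tend to one as $A_1\to\infty$, uniformly in the later choices. Lemma 3 with $x_0=0$ and $\zeta(x)=(x-1)1\{x>0\}$ shows that, after standardization,

$$R_\psi\ge\mu^2/\operatorname{var}(X)\ge1-\eta$$

for every admissible $\psi$, provided that $A_1$ is large enough.

Now let $N\ge N_j$ and $i\in\{j,j+1\}$. Let $k$ be the first index with $\tau_k\ge P(X\le-i)$. The density increases on the negative half-line, and $1/\{Nf_X(-i)\}\le2e^{-2S_{j+1}}\le1/4$. Hence the $\tau_k$-quantile of $X$ lies in $[-i,-i+1/4]$. Also, $P(X\le-i)\le f_X(-i)/A_{i+1}$. It follows that

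$$H_{kk}\le\frac{P(X\le-i)+1/N}{f_X(-i)^2}\le2\delta_i+4e^{-S_{j+1}}\le6\delta_j .$$

The two quantiles obtained in this way are at least $3/4$ apart, and they lie within $Cj$ of $\mu$. The weights on them that satisfy (5) are therefore $O(j)$. Thus

$$J^*(q)\le Cj^2\delta_j\le C/j\qquad\text{for all }q\ge N_j-1,$$

and so $J^*(q)\to0$. At $q=N_j-1$, we have $\log q\le3S_{j+1}\le6A_{j+1}$. Hence

$$J^*(q)\,\epsilon_q\log q\le Cj^2e^{S_j}\epsilon_q\le C/j .$$

Since $R^*(q)\ge1-\eta$, the last assertion follows. □

**Proof of Example 1.** Here $\mu=2/3$ and $\operatorname{var}(X)=10/9$. In Lemma 3, take $x_0=-3/8$, with $\zeta(x)=-9/8$ for $x<0$ and $\zeta(x)=x-5/8$ for $x\ge0$. Then $E[\zeta(X)1\{X>x\}]=(x_++3/8)f_X(x)$ and $E\zeta^2(X)=75/64$. The resulting lower bound is $25/27$.

Next, let $\ell=-f_X'/f_X$. The quantity $\mathcal E(w^\lambda)$ is the squared $L^2$ norm of the cell averages of the derivative of $p(1+\lambda Q)$. It therefore converges to

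$$E\big[\{(1-\lambda\mu)\ell(X)+\lambda(X\ell(X)-1)\}^2\big]=3(1-2\lambda/3)^2+\lambda^2 .$$

The minima of these quadratics converge to $9/7$, so the factor in (6) tends to $7/9$. Dividing both factors by $10/9$ gives the stated values. □

## 6. Conclusions

We have measured the variance lost by requiring nonnegative weights when the weights must also cancel the derivative of the scale function. For $q$ equally spaced levels, the worst ratio over log-concave errors is $\frac18\log q-\frac14\log\log q+O(1)$. It is bounded on each class $\mathcal F_s$ with $s>0$, and of order $q^{|s|/(2+|s|)}$ for $-1/2<s<0$. The loss arises when the most accurately estimable quantiles lie on one side of the mean. In the least favorable examples, two quantiles and a single negative weight produce the gain.

The results concern asymptotic variance factors with weights based on the true error density. They do not compare biases or account for estimating the weights. The additive constants have not been evaluated, so Theorem 2 gives no numerical bound for small $q$. For a given density, Theorem 1 yields the exact ratio by a one-dimensional convex minimization.
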